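\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ptr}{\mathcal{P}^{\rm train}}
\newcommand{\Pte}{\mathcal{P}^{\rm test}}

\title{A Lipschitz Potential Simplifies the Analysis of\\ Online Label Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret guarantee of Wu et al.\ (2024) for FLHFTL-OFU, an algorithm that adapts to online label shift while updating its feature extractor. Their proof imports a dynamic regret bound for online regression. We give a self-contained proof of about one page, which telescopes a single Lipschitz potential. It needs no interval regret theorem, no partition of the horizon and no auxiliary comparator sequence. The bound has explicit constants and, at the best admissible learning rate, does not depend on the number of classes. Like the original proof, ours yields a logarithmic factor that the original statement omits. We show that this factor, and our dependence on the learning rate, cannot be avoided for this algorithm. With a different regression oracle we obtain the logarithm-free bound.
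\end{abstract}

\section{Introduction}
A deployed classifier rarely keeps seeing the class frequencies it was trained on. In \emph{online label shift}~\cite{wu21,bai22,baby23}, these frequencies drift over time, the distribution of inputs within each class stays fixed, and the learner must follow the drift from unlabeled data. Wu et al.~\cite{wu24} showed that the learner can also update its feature extractor along the way. Their main theorem concerns the algorithm FLHFTL-OFU and bounds its average regret by
\begin{equation}\label{eq:printed}
O\left(\frac{K^{1/6}V_T^{1/3}}{\sigma^{2/3}T^{1/3}}+\frac{K}{\sigma\sqrt T}\right).
\end{equation}
Here $T$ is the horizon, $K$ is the number of classes, $V_T$ is the unknown total drift, and $\sigma$ bounds the singular values of the confusion matrices from below.

The difficulty lies in bounding the squared error of the regression oracle, FLH-FTL, that tracks the class frequencies. Wu et al.\ take this bound from~\cite[Proposition~16]{baby23}. The shortest proofs we know of such a bound~\cite{raj20,wang26a} have three stages. They invoke a regret theorem that holds on intervals, construct a comparator that restarts or switches rarely, and bound the error of that comparator.

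We replace these stages by one inequality per round. To each expert of FLH-FTL we attach a concave quadratic function of the comparator, and we lower it by $\varepsilon^2$ for each round of the expert's age. The maximum of these functions grows enough to pay for each round's regret, up to $\varepsilon^2$. It is also Lipschitz, because $2\varepsilon r\le r^2+\varepsilon^2$. Summing over rounds proves the theorem.

Theorem~\ref{thm:main} gives~\eqref{eq:printed} up to logarithms, which is what the proof in~\cite{wu24} concludes, for every learning rate between $\sigma^2/(8\sqrt K)$ and $\sigma^2/8$. At $\sigma^2/8$ both powers of $K$ disappear. The theorem covers smaller learning rates too. It departs from the printed statement in two ways, and Proposition~\ref{prop:lower} shows that both are forced. First, \eqref{eq:printed} is false for FLH-FTL without a logarithm. Second, at the learning rate $\sigma^2/(8K)$ suggested in~\cite{baby23}, the factor $K^{1/6}$ must be $K^{1/3}$. Finally, Theorem~\ref{thm:median} attains~\eqref{eq:printed} with no logarithm by changing the oracle. The proof of Theorem~\ref{thm:main} is contained in Appendix~\ref{app:main} and uses neither of these two additions.

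\section{Problem Setting \& Related Work}\label{sec:setting}
We write $\Delta^{K-1}$ for the probability simplex, $e_k$ for its vertices and $\|\cdot\|$ for the Euclidean norm. For a classifier $f:\mathcal X\to\Delta^{K-1}$, the reweighted classifier $g(\cdot;f,v)$ gives class $k$ a probability proportional to $v[k]f(x)[k]$. Vectors are divided entrywise.

\textbf{Online label shift with feature updates.}
The training distribution $\Ptr$ has label marginal $q_0$, with positive entries. The test distributions $\Pte_1,\dots,\Pte_T$ have label marginals $q_1,\dots,q_T$ and satisfy $\Pte_t(x|y)=\Ptr(x|y)$. Put $V_T:=\sum_{t=1}^T\|q_t-q_{t-1}\|_1$. At time $t$ the learner receives a fresh unlabeled batch $S_t$ from $\Pte_t$. Let $\cF_t$ denote the history before $S_t$ is drawn, including the offline data and the learner's randomness.

The learner holds a base classifier $f_t''$, which in~\cite{wu24} comes from self-supervised updates, retraining and calibration. We use only that $f_t''$ is $\cF_t$-measurable. Its confusion matrix $C_t$ has $k$-th column $\E_{x\sim\Ptr(\cdot|k)}f_t''(x)$. Following~\cite{lipton18}, the learner estimates $q_t$ by
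\[
s_t:=C_t^{-1}\,\frac1{|S_t|}\sum_{x\in S_t}f_t''(x).
\]
Let $L_t(p):=\ell\big(g(\cdot;f_t'',p/q_0);\Pte_t\big)$ be the population loss after reweighting towards $p$. The assumptions are those of~\cite{baby23,wu24}.

\begin{assumption}\label{as:conf}
The learner knows $q_0$ and the matrices $C_t$. All singular values of all $C_t$ are at least a constant $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $L_t$ is $G$-Lipschitz on a compact convex set $\cD\subseteq\Delta^{K-1}$ that contains the marginals $q_t$.
\end{assumption}

\textbf{FLHFTL-OFU.}
The oracle FLH-FTL~\cite{hazan07,baby23} starts one expert per round. At time $t$, expert $i<t$ predicts the mean $m_t^i$ of $s_i,\dots,s_{t-1}$, and the new expert predicts $m_t^t:=0$. Let $h_t(u):=\|u-s_t\|^2$ and fix a learning rate $\alpha>0$. The weights, which sum to one in each round, are
\begin{equation}\label{eq:flh}
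w_t^t:=\frac1t,\qquad
w_{t+1}^i:=\frac{t}{t+1}\cdot\frac{w_t^i\,e^{-\alpha h_t(m_t^i)}}{Z_t}\quad(i\le t),\qquad
Z_t:=\sum_{i\le t}w_t^i\,e^{-\alpha h_t(m_t^i)}.
\end{equation}
The oracle outputs $z_t:=\sum_{i\le t}w_t^im_t^i$. As in~\cite{baby23}, let $\tilde q_t$ be the Euclidean projection of $z_t$ onto $\cD$. (The analysis in~\cite{wu24} treats the output as already lying in $\cD$.) FLHFTL-OFU predicts with $g(\cdot;f_t'',\tilde q_t/q_0)$. The quantity bounded in~\eqref{eq:printed} is
\[
R_T:=\E\Big[\frac1T\sum_{t=1}^T\big(L_t(\tilde q_t)-L_t(q_t)\big)\Big].
\]

\textbf{Existing analyses.}
The closest proofs of squared-error or dynamic regret bounds fall into two groups.
\begin{enumerate}
\item \emph{Partition the horizon.} Raj et al.~\cite{raj20} treat scalar signals with independent noise. They cut time into pieces of small variation, bound the risk of a hypothetical forecaster that restarts on each piece, and apply the interval regret theorem of~\cite{hazan07}. Baby et al.~\cite{baby21a} use a partition and a geometric cover. For arbitrary observations, Baby and Wang~\cite{baby21b} add the KKT conditions of an offline program.
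\item \emph{Randomize the comparator.} Zhang et al.~\cite{zhang25} replace it by a Gaussian and analyze continuous exponential weights. Wang et al.~\cite{wang26a} replace it by an unbiased random sequence with few switches and apply a switching regret theorem. Their bound is already free of the dimension, as is the one from the related reduction in~\cite{wang26b}.
\end{enumerate}
Our proof shares two classical one-round facts with this literature: Jensen's inequality for the weights~\cite{hazan07} and the update identity for a running mean~\cite{welford62}. What it adds is a potential that leads from these facts directly to the theorem.

\section{Method}
We seek a function $\Phi_t(u)$ whose increase in round $t$ pays for the regret $h_t(z_t)-h_t(u)$ against every $u$ at once. If $\Phi_t$ is bounded and Lipschitz, then a moving comparator costs only a multiple of its path length.

\subsection{Three Principles of Potential Design}
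\textbf{Principle 1: cancel the expert's own loss.}
Consider an expert with age $n$, weight $w$ and mean $m$. Its loss enters the update of $\alpha^{-1}\ln w$, and it enters the update of $n\|u-m\|^2$ with almost the same coefficient. We subtract the second quantity from the first. A factor $n+1$ inside the logarithm covers the mismatch.

\textbf{Principle 2: let a maximum choose the expert.}
We normalize so that the newest expert has value zero, and take the maximum over experts. No restart times have to be chosen, and only nonnegative values matter.

\textbf{Principle 3: charge for age.}
Old experts have steep quadratics. Subtracting $n\varepsilon^2$ makes each quadratic negative wherever it is too steep, at a cost of $\varepsilon^2$ per round.

\subsection{The Potential}
Fix $\varepsilon>0$, which appears only in the analysis, and set $\Lambda:=\frac2\alpha\ln(T+1)$. For $1\le i\le t\le T+1$ and $u\in\R^K$, write $n=t-i$ and define
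\begin{equation}\label{eq:potential}
\phi_t^i(u):=\frac1\alpha\ln\big((n+1)\,t\,w_t^i\big)-n\big(\|u-m_t^i\|^2+\varepsilon^2\big),
\qquad
\Phi_t(u):=\max_{i\le t}\phi_t^i(u).
\end{equation}

\begin{proposition}\label{prop:potential}
Let $0<\alpha\le\sigma^2/8$, and let $s_1,\dots,s_T$ be any vectors of norm at most $1/\sigma$. Then:
\begin{enumerate}
\item[(a)] for $t\le T+1$, the function $\Phi_t$ takes values in $[0,\Lambda]$ and is $(\Lambda/\varepsilon)$-Lipschitz;
\item[(b)] for $t\le T$ and all $u$, \ $h_t(z_t)-h_t(u)\le\Phi_{t+1}(u)-\Phi_t(u)+\varepsilon^2$.
\end{enumerate}
\end{proposition}

\subsection{Performance Guarantee for FLHFTL-OFU}

\begin{theorem}[Regret of FLHFTL-OFU]\label{thm:main}
Under Assumptions~\ref{as:conf} and~\ref{as:lip}, FLHFTL-OFU with learning rate $0<\alpha\le\sigma^2/8$ satisfies
\begin{equation}\label{eq:main}
R_T\le G\left(\sqrt2\,\Big(\frac{\Lambda V_T}{T}\Big)^{1/3}+\Big(\frac{\Lambda}{T}\Big)^{1/2}\right),
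\qquad \Lambda=\frac{2\ln(T+1)}{\alpha}.
\end{equation}
In particular, for $\alpha=\sigma^2/8$,
\[
R_T\le 4G\left(\frac{(V_T\ln(T+1))^{1/3}}{\sigma^{2/3}T^{1/3}}+\frac{\sqrt{\ln(T+1)}}{\sigma\sqrt T}\right).
\]
The algorithm does not use $V_T$, $T$ or $G$.
\end{theorem}

\textbf{How does this recover the original bound?}
Wu et al.\ do not state a learning rate. Whenever $\alpha\ge\sigma^2/(8\sqrt K)$ we have $\Lambda\le16\sqrt K\ln(T+1)/\sigma^2$. The two terms of~\eqref{eq:main} then carry at most $K^{1/6}$ and $K^{1/4}$, which gives~\eqref{eq:printed} up to logarithms. The proof in~\cite{wu24} likewise ends in an $\tilde O$ bound. For the value $\alpha=\sigma^2/(8K)$ of~\cite[Appendix~F]{baby23}, the two terms carry $K^{1/3}$ and $K^{1/2}$.

\textbf{Where do the feature updates enter?}
Proposition~\ref{prop:potential} is deterministic. The only probabilistic input is $\E[s_t\mid\cF_t]=q_t$, so the dependence that feature updates create among the $s_t$ needs no separate treatment. For the same reason $q_t$ may be chosen adaptively from $\cF_t$, with $\E V_T$ in place of $V_T$.

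\section{Tightness}
We now check that the differences between~\eqref{eq:main} and~\eqref{eq:printed} come from the algorithm.

\begin{proposition}\label{prop:lower}
There is an absolute constant $T_0$ with the following property. For all $T\ge T_0$, $K\ge2$ and $T^{-1/2}\le\alpha\le1/72$, some instance satisfies Assumptions~\ref{as:conf} and~\ref{as:lip} with $\sigma=1/3$ and $G=4$, and has
\[
V_T\le\frac{64\,\alpha T}{\ln T},\qquad\text{while FLHFTL-OFU has}\qquad R_T\ge\frac3{64}.
\]
\end{proposition}

On these instances the right side of~\eqref{eq:main} is $O(1)$, so it is attained up to a constant. In contrast, \eqref{eq:printed} is $O\big(K^{1/6}(\alpha/\ln T)^{1/3}+K/\sqrt T\big)$.

\textbf{The logarithm is necessary.}
For fixed $K$ and $\alpha$, the last expression is $O((\ln T)^{-1/3})$. Hence~\eqref{eq:printed} fails as printed, and $(\ln T)^{1/3}$ is the correct factor in its first term.

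\textbf{The learning rate matters.}
For $\alpha=\sigma^2/(8K)$ and $T=K^4$ with $K$ large, the same expression is $O(T^{-1/24})$. At this learning rate, therefore, no power of $\ln T$ makes~\eqref{eq:printed} true.

\textbf{Another oracle removes the logarithm.}
The pseudocode in~\cite{wu24} accepts any online regression oracle. Appendix~\ref{app:median} describes one, a weighted geometric median of moving averages, for which~\eqref{eq:printed} holds exactly as printed.

\begin{theorem}[Regret with the median oracle]\label{thm:median}
Under Assumptions~\ref{as:conf} and~\ref{as:lip}, replacing FLH-FTL by the median oracle gives
\[
R_T\le15\,G\left(\frac{V_T^{1/3}}{\sigma^{2/3}T^{1/3}}+\frac1{\sigma\sqrt T}\right).
\]
This oracle uses $T$ and $\sigma$, but not $V_T$.
\end{theorem}

\section{Conclusion and Future Work}
The regret guarantee of FLHFTL-OFU follows from one bounded Lipschitz potential. The resulting bound also identifies the logarithmic factor and the role of the learning rate in the drift term.

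\textbf{Discussion and future work.}
We have not determined whether FLH-FTL needs the logarithm in the second term of~\eqref{eq:main}. Like the original theorem, our results assume exact confusion matrices and exact label shift. Estimated matrices and generalized label shift would both make $s_t$ biased.

\begin{thebibliography}{99}\small
\bibitem{baby23} D.~Baby, S.~Garg, T.-C.~Yen, S.~Balakrishnan, Z.~C.~Lipton, and Y.-X.~Wang. Online label shift: Optimal dynamic regret meets practical algorithms. \emph{NeurIPS}, 2023. arXiv:2305.19570.
\bibitem{baby21b} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem{baby21a} D.~Baby, X.~Zhao, and Y.-X.~Wang. An optimal reduction of TV-denoising to adaptive online learning. \emph{AISTATS}, 2021. arXiv:2101.09438.
\bibitem{bai22} Y.~Bai, Y.-J.~Zhang, P.~Zhao, M.~Sugiyama, and Z.-H.~Zhou. Adapting to online label shift with provable guarantees. \emph{NeurIPS}, 2022.
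\bibitem{cms07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{hazan07} E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{Electronic Colloquium on Computational Complexity}, 2007.
\bibitem{hw01} M.~Herbster and M.~K.~Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1, 2001.
\bibitem{li26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem{lipton18} Z.~C.~Lipton, Y.-X.~Wang, and A.~Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem{page54} E.~S.~Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{raj20} A.~Raj, P.~Gaillard, and C.~Saad. Non-stationary online regression. arXiv:2011.06957, 2020.
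\bibitem{romano23} G.~Romano, I.~A.~Eckley, P.~Fearnhead, and G.~Rigaill. Fast online changepoint detection via functional pruning CUSUM statistics. \emph{JMLR}, 24, 2023.
\bibitem{vovk05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{wang26a} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem{wang26b} Y.-H.~Wang, P.~Zhao, and Z.-H.~Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem{welford62} B.~P.~Welford. Note on a method for calculating corrected sums of squares and products. \emph{Technometrics}, 4, 1962.
\bibitem{wu24} R.~Wu, S.~Datta, Y.~Su, D.~Baby, Y.-X.~Wang, and K.~Q.~Weinberger. Online feature updates improve online (generalized) label shift adaptation. \emph{NeurIPS}, 2024. arXiv:2402.03545.
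\bibitem{wu21} R.~Wu, C.~Guo, Y.~Su, and K.~Q.~Weinberger. Online adaptation to label distribution shift. \emph{NeurIPS}, 2021.
\bibitem{yatracos85} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.
\bibitem{zhang18} L.~Zhang, S.~Lu, and Z.-H.~Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\bibitem{zhang25} Y.-J.~Zhang, P.~Zhao, and M.~Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. \emph{ICML}, 2025. arXiv:2506.10616.
\bibitem{zinkevich03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Further Related Work}
\textbf{Potentials with a moving comparator.}
Telescoping a potential and charging its change to the comparator's path length goes back to~\cite{hw01,zinkevich03}. For curved losses, \cite{zhang25,li26} do this with relative entropies from Gaussian comparators. A maximum over starting times with a charge per round is the form of Page's CUSUM statistic~\cite{page54}, and upper envelopes of quadratics are used to compute such statistics in~\cite{romano23}. We are not aware of an earlier use of the potential~\eqref{eq:potential} or of its Lipschitz bound.

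\textbf{Ingredients of the median oracle.}
Running many step sizes in parallel is standard~\cite{zhang18,bai22}. The weight update is Prod~\cite{cms07}. Choosing a forecast that keeps the total weight from growing is the idea of defensive forecasting~\cite{vovk05}. Testing along differences of estimates comes from minimum distance estimation~\cite{yatracos85}.

\section{Proofs for FLHFTL-OFU}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:potential}}
\begin{proof}
(a) The newest expert has $\phi_t^t\equiv0$. The first term of~\eqref{eq:potential} is at most $\Lambda$, because $n+1\le t\le T+1$ and $w_t^i\le1$. So $0\le\Phi_t\le\Lambda$. Wherever $\phi_t^i(u)\ge0$,
\[
\varepsilon\,\|\nabla\phi_t^i(u)\|=2n\varepsilon\,\|u-m_t^i\|\le n\big(\|u-m_t^i\|^2+\varepsilon^2\big)\le\Lambda .
\]
Thus each function $\max\{\phi_t^i,0\}$ is $(\Lambda/\varepsilon)$-Lipschitz, and so is their maximum $\Phi_t$.

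(b) All means lie in the ball $\|v\|\le1/\sigma$, where $\alpha h_t(v)\le4\alpha/\sigma^2\le\frac12$. On this ball $e^{-\alpha h_t}$ is concave, since its Hessian is a positive multiple of $2\alpha(v-s_t)(v-s_t)^\top-I$. By Jensen's inequality, $Z_t\le e^{-\alpha h_t(z_t)}$.

Fix $i\le t$ and write $n=t-i$ and $m=m_t^i$. By~\eqref{eq:flh}, the change in the first term of~\eqref{eq:potential} from time $t$ to time $t+1$ is
\begin{equation}\label{eq:first}
-\frac1\alpha\ln Z_t-h_t(m)+\frac1\alpha\ln\frac{n+2}{n+1}\ \ge\ h_t(z_t)-\frac n{n+1}\,h_t(m),
\end{equation}
where we used $\ln\frac{n+2}{n+1}\ge\frac1{2(n+1)}\ge\frac{\alpha h_t(m)}{n+1}$. Since $m_{t+1}^i=(nm+s_t)/(n+1)$, expanding the squares gives
\begin{equation}\label{eq:second}
(n+1)\|u-m_{t+1}^i\|^2-n\|u-m\|^2\ =\ h_t(u)-\frac n{n+1}\,h_t(m).
\end{equation}
Subtracting~\eqref{eq:second} from~\eqref{eq:first} yields $\phi_{t+1}^i(u)-\phi_t^i(u)\ge h_t(z_t)-h_t(u)-\varepsilon^2$. Apply this to an index $i$ that attains $\Phi_t(u)$.
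\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The vector $C_ts_t$ is a probability vector, so $\|s_t\|\le1/\sigma$ and Proposition~\ref{prop:potential} applies. Sum part (b) with $u=q_t$, then use part (a):
\begin{align*}
\sum_{t=1}^T\big(h_t(z_t)-h_t(q_t)\big)
&\le T\varepsilon^2+\Phi_{T+1}(q_T)-\Phi_1(q_1)+\sum_{t=2}^T\big(\Phi_t(q_{t-1})-\Phi_t(q_t)\big)\\
&\le T\varepsilon^2+\Lambda+\frac{\Lambda V_T}{\varepsilon}.
\end{align*}
The history $\cF_t$ determines $f_t''$, $C_t$ and $z_t$. By label shift, each $x\in S_t$ has $\E[f_t''(x)\mid\cF_t]=C_tq_t$, so $\E[s_t\mid\cF_t]=q_t$. Hence the last term of
\[
h_t(z_t)-h_t(q_t)=\|z_t-q_t\|^2+2\langle z_t-q_t,\,q_t-s_t\rangle
\]
has mean zero. Take $\varepsilon=(\Lambda V_T/T)^{1/3}$, or let $\varepsilon\to0$ if $V_T=0$. This gives
\[
\frac1T\sum_{t=1}^T\E\|z_t-q_t\|^2\le2\Big(\frac{\Lambda V_T}{T}\Big)^{2/3}+\frac\Lambda T .
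\]
Projection onto $\cD$ does not increase the distance to $q_t\in\cD$. By Assumption~\ref{as:lip} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:reduce}
R_T\le\frac GT\sum_{t=1}^T\E\|z_t-q_t\|\le G\Big(\frac1T\sum_{t=1}^T\E\|z_t-q_t\|^2\Big)^{1/2}.
\end{equation}
The bound~\eqref{eq:main} follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
\textbf{The instance.} Let $\mathcal X=\{1,\dots,K\}$ and $x=y$. Choose a positive $q_0$ with $q_0[1]=q_0[2]\ge1/4$. Let the pretrained classifier be
\[
f_0(1)=\tfrac23e_1+\tfrac13e_2,\qquad f_0(2)=\tfrac13e_1+\tfrac23e_2,\qquad f_0(k)=e_k\quad(k\ge3).
\]
Take the period of the feature updates to exceed $T$, so that $f_t''=f_0$. The confusion matrix has columns $f_0(k)$ and smallest singular value $1/3$.

Let $q_t$ alternate between $e_1$ and $e_2$ in runs of length $N:=\lceil\ln T/(16\alpha)\rceil$. Then $s_t=q_t$. For large $T$ we have $N\le\sqrt T\ln T\le T$, and so $V_T\le2+2T/N\le4T/N\le64\alpha T/\ln T$.

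Let the loss of a classifier $f$ on $(x,y)$ be $1-f(x)[y]$. If $q_t=e_k$ and $\{k,k'\}=\{1,2\}$, then
\[
L_t(p)=\frac{p[k']}{2p[k]+p[k']}\ge\frac{p[k']}2,\qquad L_t(q_t)=0 .
\]
The gradient of $L_t$ has norm at most $2/(p[1]+p[2])$. So $L_t$ is $4$-Lipschitz on $\cD:=\{p\in\Delta^{K-1}:p[1]+p[2]\ge1/2\}$.

\textbf{Young experts have little weight.} Every expert's loss lies in $[0,2]$, so~\eqref{eq:flh} gives $t\,w_t^i\le e^{2\alpha(t-i)}$. For $t>T/2$ and $T$ large, the experts of age less than $2N$ therefore have total weight at most
\[
\frac{2Ne^{4\alpha N}}t\le\frac{8N}{T^{3/4}}\le\frac{8\ln T}{T^{1/4}}\le\frac14 .
\]

\textbf{Old experts mix the two labels.} Among any $n\ge2N$ consecutive rounds, each of $e_1$ and $e_2$ occurs at least $(n-N)/2\ge n/4$ times. Hence $z_t[k']\ge\frac34\cdot\frac14$ for $t>T/2$. The vector $z_t$ is nonnegative, is supported on $\{1,2\}$ and has sum $1-1/t$. Its projection onto $\cD$ thus adds $1/(tK)$ to each coordinate. It follows that $L_t(\tilde q_t)\ge3/32$ in at least half of the rounds. In the other rounds $L_t(\tilde q_t)\ge0$.
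\end{proof}

\section{The Median Oracle and Proof of Theorem~\ref{thm:median}}\label{app:median}
For $j=1,\dots,T$, the oracle keeps a moving average and a weight:
\[
a_1^j:=q_0,\qquad a_{t+1}^j:=\Big(1-\frac jT\Big)a_t^j+\frac jT\,s_t,\qquad v_1^j:=\frac1{j(j+1)}.
\]
It outputs a minimizer $z_t$ of $z\mapsto\sum_jv_t^j\|z-a_t^j\|$ over $\R^K$, which lies in the convex hull of the $a_t^j$. By first-order optimality there are subgradients $d_t^j$ with
\[
\|d_t^j\|\le1,\qquad\langle d_t^j,z_t-a_t^j\rangle=\|z_t-a_t^j\|,\qquad\sum_jv_t^jd_t^j=0 .
\]
These choices are made by a fixed measurable rule before $S_t$ arrives. With $\eta:=\sigma/(4\sqrt T)$, the weights become $v_{t+1}^j:=v_t^j\big(1+\eta\langle d_t^j,z_t-s_t\rangle\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The columns of $C_t$ sum to one, so $\sigma\le1$. Thus $q_0$, $s_t$, $a_t^j$ and $z_t$ all have norm at most $1/\sigma$, and $|\eta\langle d_t^j,z_t-s_t\rangle|\le1/(2\sqrt T)$. The weights stay positive and their sum never changes, so $v_{T+1}^j\le1$. Taking logarithms, and using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ and $\ln(1+j)\le\sqrt j$, we get
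\[
\sum_{t=1}^T\langle d_t^j,z_t-s_t\rangle\le\frac{\ln(j(j+1))+1/4}{\eta}\le\frac{12\sqrt{jT}}\sigma .
\]
In expectation, $s_t$ may be replaced by $q_t$. Moreover,
\[
\langle d_t^j,z_t-q_t\rangle\ge\|z_t-a_t^j\|-\|a_t^j-q_t\|\ge\|z_t-q_t\|-2\|a_t^j-q_t\| .
\]
With $\gamma=j/T$, unrolling the moving average gives
\[
a_t^j-q_t=\gamma\sum_{r=1}^{t-1}(1-\gamma)^{t-1-r}(s_r-q_r)-\sum_{r=1}^{t}(1-\gamma)^{t-r}(q_r-q_{r-1}).
\]
The vectors $s_r-q_r$ are martingale differences with second moment at most $\sigma^{-2}$. So the first term has second moment at most $\gamma/\sigma^2$. The norms of the second term sum over $t$ to at most $V_T/\gamma$. Combining these bounds,
\[
\frac1T\sum_{t=1}^T\E\|z_t-q_t\|\le\frac{14}\sigma\sqrt{\frac jT}+\frac{2V_T}j\qquad(j=1,\dots,T).
\]
Let $j_*:=(\sigma V_T\sqrt T/2)^{2/3}$, which is at most $T$ because $V_T\le2T$. Choose $j=\max\{1,\lceil j_*\rceil\}$, so that $j\ge j_*$ and $\sqrt j\le1+\sqrt{j_*}$. The right side is then at most
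\[
\frac{14}{\sigma\sqrt T}+\big(14\cdot2^{-1/3}+2^{5/3}\big)\frac{V_T^{1/3}}{\sigma^{2/3}T^{1/3}} .
\]
The constant in parentheses is less than $15$. The first inequality in~\eqref{eq:reduce} completes the proof.
\end{proof}

\end{document}
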